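# Exact approximation thresholds for no-bottleneck unsplittable flow in directed graphs with $k$ sources

Claude

*Autonomous unpublished manuscript*

## Abstract

*In the $k$-source unsplittable flow problem every sink must receive its demand along one path from a prescribed one of $k$ sources. We consider directed graphs in which no demand exceeds any capacity. The objective is relative congestion, the least factor $\lambda\ge1$ by which the capacities must be enlarged. Kolliopoulos and Stein proved that with two sources no approximation ratio below 2 is possible unless P=NP. We show that the threshold for two sources is 3, and that it is $k+1$ for every fixed $k$.*

*This follows from a result that is exact to the last unit of flow. Fix integers $k\ge2$ and $1\le C\le U$. If all capacities equal $U$, the demands are integers at most $C$, and a feasible routing exists, then rounding each source separately gives load at most $U+kC-1$. We prove that achieving load $U+kC-2$ is NP-hard, even in acyclic graphs whose only demand values are $1$ and $C$. The threshold is therefore $k$ for equal demands, $k+1-1/C$ for two demand values in integer ratio $C$, and $1+k\beta$ when demands are at most a fixed fraction $\beta\le1$ of the minimum capacity. An explicit example shows that the same losses against the fractional optimum are unavoidable without any complexity assumption.*

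## 1 Introduction

An instance of the *$k$-source unsplittable flow* problem ($k$-UFP) consists of a directed graph with edge capacities, sources $s_1,\ldots,s_k$ and any number of sinks. Each sink has a demand and names the source from which this demand must be sent along a single path. Throughout we make the *no-bottleneck* assumption: the largest demand is at most the smallest capacity.

Kleinberg [11] gave the first constant-factor approximations for one source, and Kolliopoulos and Stein [12] improved them. Their method splits a fractional flow into parts, rounds each part using the integrality of maximum flow, and superimposes the results. To indicate how difficult it would be to extend integrality to several sources, even approximately, they proved that congestion with two sources cannot be approximated below 2 unless P=NP [12, Theorem 9.1]. They also obtained the ratio $2-1/C$ for one source and demands in $\{p,Cp\}$. For $C=2$ this is optimal by a scheduling lower bound of Lenstra, Shmoys and Tardos [13].

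Dinitz, Garg and Goemans [7] later showed how to round a single-source flow while adding less than one maximum demand to any edge. Applied to each source in turn, their theorem gives ratio $k+1$. This algorithm makes no attempt to keep the errors of different sources on different edges. We show that no polynomial-time algorithm has a better worst case, unless P=NP.

**Our results.** Theorem 6.1 states that load $U$ and load $U+kC-1$ are NP-hard to tell apart. It determines the best polynomial-time ratio, unless P=NP, for each of the following classes of no-bottleneck instances. All parameters are fixed and $k\ge2$.

| Instances with $k$ sources | Best ratio |
|---|---|
| arbitrary demands | $k+1$ |
| equal demands | $k$ |
| demands in $\{p,Cp\}$, $C$ an integer | $k+1-1/C$ |
| demands at most $\beta\le 1$ times the minimum capacity | $1+k\beta$ |
| demands in $\{1,\ldots,C\}$, capacities at least an integer $U\ge C$ | $1+(kC-1)/U$ |

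The upper bounds follow directly from [7]. Our contribution is the lower bounds, all of which hold in acyclic graphs with uniform capacities. The reduction depends on edge directions, and we make no claim for undirected graphs.

**Earlier lower bounds.** When the number of sources is unrestricted, randomized rounding [14] gives ratio $O(\log n/\log\log n)$ on $n$ vertices. Under quasi-polynomial-time assumptions, Chuzhoy and Naor [5] proved a lower bound of $\Omega(\log\log n)$, and later work [1, 4] raised it to $\Omega(\log n/\log\log n)$. These asymptotic bounds do not locate the threshold for a given number of sources.

For two commodities, NP-hardness of exact routing goes back to [8, 10], and we know of no published inapproximability factor above 2 for two sources. Bentert et al. [3] recently proved that routing $3c-1$ pairs with vertex congestion $c$ is NP-hard, which separates $c$ from $c+1$. It matters that each sink names its source. If the sources supply a common commodity, and a sink may use one path from each, the rounding error stays below one maximum demand [6].

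**Techniques.** We borrow three ideas.

- Nesting the candidate paths of one layer inside those of another, with each layer derived from a two-prover proof system, comes from Chuzhoy and Naor [5]. Giving each layer one source is then a natural way to obtain a bound that grows with $k$.
- Testing several provers for pairwise disagreement comes from Feige [9].
- Edges nearly filled by small demands appear in the tight single-source example of [7].

The new work lies in losing nothing. We first make each of the $k$ sources put a large demand on every edge of a small cut. Small demands crossing that cut should then add the last $U-1$ units. However, they must come from one of the same $k$ sources, and the edges that supply them offer shortcuts to the large demands. We guard these edges with a second copy of the construction, and a counting argument shows that too few large demands get past the guard to matter.

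## 2 Preliminaries

A *routing* $g$ chooses for each sink a path from its source. The *load* $g_e$ is the total demand whose paths use the edge $e$. The *relative congestion* of $g$ is the least $\lambda\ge1$ such that $g_e\le\lambda c_e$ for all $e$, where $c_e$ is the capacity. The convention $\lambda\ge1$ is needed only for the upper bounds. In a *fractional routing* a demand may be split among several paths. We write $[M]=\{1,\ldots,M\}$.

We use two known theorems. The strict inequality in the first is also discussed in [6].

**Theorem 2.1** [7] *Given a fractional routing $f$ of a single-source instance with maximum demand $d$, one can find in polynomial time a routing $g$ with $g_e<f_e+d$ for every edge $e$.*

The second combines the PCP theorem [2] with parallel repetition [15], in the regular form of [9].

**Theorem 2.2** *For every $\delta>0$ there are finite sets $A,B$, positive integers $\Delta_1,\Delta_2$ and a polynomial-time algorithm that does the following. From a 3-CNF formula $\varphi$ it builds a nonempty bipartite graph with sides $X,Y$, and a map $\pi_{xy}:A\to B$ for each edge $xy$. All degrees are $\Delta_1$ in $X$ and $\Delta_2$ in $Y$. Say that labelings $\alpha:X\to A$ and $\sigma:Y\to B$ satisfy $xy$ if $\pi_{xy}(\alpha(x))=\sigma(y)$. If $\varphi$ is satisfiable, some pair of labelings satisfies every edge. Otherwise no pair satisfies more than a $\delta$ fraction of the edges.*

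Our networks are built from one kind of object. A *track system* with $j$ colors and *width* $M$ has three parts.

- **Lanes.** These are vertex-disjoint directed paths.
- **Sinks.** Each sink has a color in $[j]$ and its own nonempty set of *tracks*, which share that color. A track is a subpath of a lane with at least one edge. Tracks of the same color are pairwise vertex-disjoint.
- **Windows.** A window is a set of $M$ lane edges, and no edge belongs to two windows. We write $\Omega$ for the set of windows.

A *selection* chooses one track for each sink. An edge is *used* if it lies on a chosen track. A window is *full* if each of its edges lies on a chosen track of every color. The *trivial system* of width $M$ has no colors, no sinks, and $M$ one-edge lanes that form one window. This window is vacuously full.

The *network* of a track system consists of the lanes, a vertex for each sink, and sources $s_1,\ldots,s_j$. Sinks of color $i$ are served by $s_i$. For each track of color $i$ there is an *entry edge* from $s_i$ to its first vertex and an *exit edge* from its last vertex to its sink. A selection thus defines a routing. The next lemma gives the converse.

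**Lemma 2.1** *In the network of a track system, every path from $s_i$ to the last vertex of a track $\tau$ of color $i$ contains $\tau$. In particular, the path of a sink contains one of that sink's tracks.*

*Proof.* Sources have no incoming edges and sinks have no outgoing edges. So the path enters the lane of $\tau$ at the first vertex of some track $\tau'$ of color $i$, and then follows the lane. Either $\tau'=\tau$, or $\tau'$ is disjoint from $\tau$ and precedes it. ∎

To *insert pieces* into a lane edge $e$ means the following. Subdivide $e$ into a long path, which replaces $e$ in its lane and in every track through $e$. Then mark on this path vertex-disjoint subpaths, the *pieces*, that avoid both of its ends. Their number and lengths are ours to choose. A piece lies on exactly those existing tracks that contained $e$.

## 3 The approximation algorithm for $k$ sources

In this section we record the upper bounds that the rest of the paper will match.

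**Lemma 3.1** *Suppose a $k$-UFP has demands in $[C]$ and a fractional routing that respects integer capacities $u_e$. Then a routing with $g_e\le u_e+kC-1$ for all $e$ can be found in polynomial time.*

*Proof.* Find a fractional routing by linear programming and apply Theorem 2.1 to the flow of each source. The union of the results has $g_e<u_e+kC$, and both sides are integers. ∎

**Theorem 3.1** *Relative congestion for $k$-UFP can be approximated in polynomial time*

*(a) within $1+(kC-1)/U$, if the demands lie in $[C]$ for a fixed $C$ and all capacities are at least $U$;*

*(b) within $1+k\beta$, if every demand is at most $\beta$ times the minimum capacity.*

*Proof.* (a) The optimum $\lambda^*$ is either 1 or of the form $i/c_e$, where $i$ is an integer no larger than the total demand. Among these polynomially many candidates, take the least $\lambda\ge1$ for which the capacities $\lfloor\lambda c_e\rfloor$ admit a fractional routing. Loads of routings are integers, so $\lambda\le\lambda^*$. Lemma 3.1 gives
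$$g_e\le\lambda c_e+kC-1\le\Bigl(1+\frac{kC-1}{U}\Bigr)\lambda c_e .$$

(b) Take the least $\lambda\ge1$ for which the capacities $\lambda c_e$ admit a fractional routing. Rounding each source adds at most $k\beta c_e$ in total to the load of $e$. ∎

## 4 A tight example for rounding

In this section we show that Lemma 3.1 cannot be improved, whatever the running time. The example also displays the nesting of Section 5 in its simplest form.

**Lemma 4.1** *For all $j\ge0$ and $M,N\ge1$ there is a track system with $j$ colors and width $M$ in which every sink has $N$ tracks and every selection has a full window.*

*Proof.* For $j=0$ take the trivial system. To pass from $j$ to $j+1$, start from such a system of width $MN$. Index the edges of each window $\omega$ as $e(\omega,p,h)$, with $p\in[M]$ and $h\in[N]$. Insert one piece $\tau(\omega,p,h)$ into each of them. For each $\omega$ and $p$, create a sink of color $j+1$ with the tracks $\tau(\omega,p,h)$, $h\in[N]$.

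Now replace the old windows. For each $\omega$ and each $(h_1,\ldots,h_M)\in[N]^M$, form a new window from one edge of each track $\tau(\omega,p,h_p)$. The pieces are made long enough that no edge is taken twice.

In any selection some old window $\omega$ is full with respect to the first $j$ colors. The choices of its $M$ new sinks specify a vector $(h_1,\ldots,h_M)$, and the corresponding new window is full. ∎

**Theorem 4.1** *For all integers $k\ge1$ and $1\le C\le U$ there is an acyclic $k$-UFP with demands in $\{1,C\}$ that has a fractional routing with all loads at most $U$, although every routing puts load at least $U+kC-1$ on some edge.*

*Proof.* Take the network from Lemma 4.1 with $j=k$, $M=1$ and $N=kC$, and give its sinks demand $C$. To the last vertex of each track of color $k$, attach $U-1$ further sinks of demand 1, served by $s_k$.

For the fractional routing, split each original demand evenly among its tracks, and send each added demand along the track to which it is attached. An edge lies on at most one track of each color, so all loads are at most $kC/N+U-1=U$.

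By Lemma 2.1, any routing yields a selection, and this selection has a full window. The edge of that window carries $k$ demands of size $C$. By the same lemma it also carries the $U-1$ added demands of the color-$k$ track through it. ∎

## 5 Encoding a formula in a track system

In this section we modify Lemma 4.1 so that full windows are forced only when a given formula is unsatisfiable. For a satisfiable formula there must be a selection of disjoint tracks. Section 6 will also need a constant fraction of the windows to be full.

Let $0<\gamma\le1\le D$. A track system with $j$ colors and $n$ sinks is a *$(\gamma,D)$-encoding* of $\varphi$ if it has the following properties.

**P1.** Every track contains at most $D$ window edges.

**P2.** If $\varphi$ is satisfiable, there is a selection of pairwise edge-disjoint tracks that uses at most $j$ edges of each window.

**P3.** If $\varphi$ is unsatisfiable, then $\Omega\ne\emptyset$ and every selection has at least $\gamma(|\Omega|+n)$ full windows.

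The trivial system is a $(1,1)$-encoding of every formula. A disjoint union of copies of an encoding is an encoding with the same constants.

We first state a standard consequence of Theorem 2.2.

**Lemma 5.1** *Let $\varphi$ be unsatisfiable and let $\alpha,\alpha':X\to A$ be arbitrary. Choose $y\in Y$ uniformly, and choose neighbors $x,x'$ of $y$ uniformly and independently. Then $\pi_{xy}(\alpha(x))=\pi_{x'y}(\alpha'(x'))$ with probability at most $\delta$.*

*Proof.* For each $y$ pick a random neighbor $x'$ and set $\sigma(y)=\pi_{x'y}(\alpha'(x'))$. By regularity, the probability in question is the expected fraction of edges satisfied by $\alpha$ and $\sigma$. ∎

The following procedure adds one color. Its input $S$ is a $(\gamma,D)$-encoding of $\varphi$ with $j$ colors, $n$ sinks, window set $\Omega$ and width $(j+1)M$.

**PROCEDURE EXTEND**$(S,\varphi)$

**Step 1.** Apply Theorem 2.2 to $\varphi$ with $\delta=\gamma^M/M^2$.

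**Step 2.** Index the edges of each $\omega\in\Omega$ as $e(\omega,p,h)$, with $p\in[M]$ and $h\in[j+1]$. Take a disjoint copy $S_x$ of $S$ for every $x\in X$. Write $e_x(\omega,p,h)$ for the copy of $e(\omega,p,h)$ in $S_x$.

**Step 3.** Into each $e_x(\omega,p,h)$ insert one piece $\tau_x(\omega,p,h,a)$ for every $a\in A$. For each triple $(x,\omega,p)$, create a sink $t_x(\omega,p)$ of color $j+1$. Its tracks are the pieces $\tau_x(\omega,p,h,a)$ with $h\in[j+1]$ and $a\in A$.

**Step 4.** Call $(\omega,y,x_1,\ldots,x_M)$ a *query* if $\omega\in\Omega$, $y\in Y$ and every $x_p$ is a neighbor of $y$. Repetitions among the $x_p$ are allowed. An *answer* to this query is a sequence $(h_p,a_p)_{p\in[M]}$ in $[j+1]\times A$ for which the $M$ values $\pi_{x_py}(a_p)$ are pairwise distinct. For each query and each answer to it, form a window from one edge of each track $\tau_{x_p}(\omega,p,h_p,a_p)$. The pieces are made long enough that no edge is taken twice. These windows replace the old ones.

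**Lemma 5.2** *EXTEND outputs a $(\gamma',D')$-encoding of $\varphi$ with $j+1$ colors and width $M$, where $\gamma'$ and $D'$ depend only on $j,M,\gamma,D$. When these four parameters are fixed, it runs in polynomial time.*

*Proof.* The new tracks are pairwise vertex-disjoint, so the output is a track system. There are $Z=|\Omega||Y|\Delta_2^M$ queries, and each has at most $L=((j+1)|A|)^M$ answers. This gives the running time.

*Property P1.* A new window has at most one edge on the path that replaces $e_x(\omega,p,h)$. It has one only if its query contains this $\omega$ and has $x_p=x$. So this path contains at most $Q=\Delta_1\Delta_2^{M-1}L$ new window edges. A new track lies within one such path, and an old track contains at most $D$ such paths. We may take $D'=DQ$.

*Property P2.* Let $\alpha,\sigma$ satisfy every edge. In all copies $S_x$ make the same selection, the one given by P2 for $S$. It uses at most $j$ edges of each $\omega$. Hence for each $\omega$ and $p$ there is an index $h(\omega,p)\in[j+1]$ such that $e(\omega,p,h(\omega,p))$ is unused. Let $t_x(\omega,p)$ choose $\tau_x(\omega,p,h(\omega,p),\alpha(x))$. All chosen tracks are then edge-disjoint.

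Consider a new window, in the notation of Step 4. Its $p$-th edge lies on a chosen old track only if $e(\omega,p,h_p)$ is used in $S$, which happens for at most $j$ values of $p$. It lies on a chosen new track only if $a_p=\alpha(x_p)$, and then $\pi_{x_py}(a_p)=\sigma(y)$. By the definition of an answer this happens for at most one $p$. So at most $j+1$ edges of the window are used.

*Property P3.* Let $\varphi$ be unsatisfiable and fix a selection. Let $F_x\subseteq\Omega$ be the set of old windows that are full in $S_x$ with respect to the first $j$ colors. Then $|F_x|\ge\gamma|\Omega|$ for every $x$.

Let $q(\omega,y)$ be the fraction of neighbors $x$ of $y$ with $\omega\in F_x$. By regularity the average of $q$ is at least $\gamma$. For a uniformly random query, convexity gives
$$\Pr[\,\omega\in F_{x_p}\text{ for all }p\,]=\mathbb E\,[q(\omega,y)^M]\ge\gamma^M .$$

Let $\tau_{x_p}(\omega,p,h_p,a_p)$ be the track chosen by $t_{x_p}(\omega,p)$. For fixed $\omega$ and $p$, the label $a_p$ is a function of $x_p$ alone. By Lemma 5.1, the probability that two of the values $\pi_{x_py}(a_p)$ coincide is at most $\binom M2\delta\le\gamma^M/2$.

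So for at least $\gamma^MZ/2$ queries, $\omega$ belongs to every $F_{x_p}$ and the chosen pairs $(h_p,a_p)$ form an answer. The window of such a query and answer is full, and different queries give different windows. Since $Z>0$, at least one new window exists.

It remains to compare $Z$ with the size of the output. There are at most $LZ$ new windows. Property P3 for $S$ implies $|\Omega|+n\le|\Omega|/\gamma$, and $|X|\le|Y|\Delta_2$. So the number of sinks in the output is
$$|X|(n+M|\Omega|)\le MZ/\gamma .$$
We may take $\gamma'=\gamma^M/(2L+2M/\gamma)$. ∎

**Theorem 5.1** *For all $j\ge0$ and $M\ge1$ there are constants $\gamma,D$ and a polynomial-time algorithm that builds from $\varphi$ a $(\gamma,D)$-encoding with $j$ colors and width $M$.*

*Proof.* Use induction on $j$, for all $M$ at once. For $j=0$ output the trivial system. For $j+1$, apply EXTEND to an encoding with $j$ colors and width $(j+1)M$. ∎

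## 6 A hardness result for minimum congestion

In this section we prove the main theorem. Fix integers $k\ge1$ and $1\le C\le U$, and put $m=kU$. Let $\gamma,D$ be the constants of Theorem 5.1 for $k$ colors and width $m$. Fix an integer
$$M>2m^5D/\gamma .$$

The reduction uses two encodings. The *core* brings $k$ demands of size $C$ onto every edge of a window, across which unit demands must also be sent. Those unit demands reach the core through *gates*. The gates lie in the *frame*, which loads them heavily enough to keep most other traffic out.

**PROCEDURE REDUCE**$(\varphi)$

**Step 1 (core).** Build a $(\gamma,D)$-encoding of $\varphi$ with $k$ colors and width $m$, and take the disjoint union of $M$ copies. Call this union the core, and let $\Omega$ be its window set. Then $R=m^2|\Omega|/M$ is an integer. Into each window edge insert a one-edge piece, called a *test edge*.

**Step 2 (frame).** Build an encoding of $\varphi$ with $k-1$ colors and width $M+k$, called the frame. In each frame window, call $M$ of the edges *gate carriers* and the other $k$ *spare carriers*.

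**Step 3.** Take the network of the frame and, for each frame window, a private copy of the network of the core. These networks share the sources $s_1,\ldots,s_k$ and are otherwise disjoint. All their sinks have demand $C$. We call them *frame sinks* and *core sinks*. Carry out Steps 4–6 for each frame window and its copy of the core.

**Step 4 (tests).** For each $\omega\in\Omega$ create $(U-1)m$ *test sinks*. Each has an incoming edge from the head of every test edge of $\omega$.

**Step 5 (gates).** Give each test edge $m$ *gates*. List the $m^2|\Omega|$ gates, test edge by test edge, and deal them cyclically to the $M$ gate carriers. Insert each gate into its carrier as a one-edge piece. For each gate add:

- an edge from $s_k$ to its tail;
- a *feeder edge* from its head to the tail of its test edge;
- $U-1$ *ballast sinks*, each with an incoming edge from its head.

**Step 6 (spares).** Into each spare carrier insert $kR$ one-edge pieces, called *spare edges*. Add an edge from $s_k$ to the tail of each spare edge, and edges from its head to all ballast sinks of this frame window.

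**Step 7.** Give every test sink and ballast sink demand 1 and source $s_k$. Give every edge capacity $U$.

The procedure runs in polynomial time. The graph is acyclic, since the sources, the frame lanes, the core lanes and the sinks, listed in this order, give a topological order. We will use two further facts.

- Each gate carrier holds exactly $R$ gates. Since $M\ge m$, the gates of one test edge lie on distinct carriers.
- The head of a test edge, gate or spare edge has no other incoming edge.

**Lemma 6.1** *If $\varphi$ is satisfiable, the output of REDUCE has a routing with all loads at most $U$.*

*Proof.* Route the frame sinks and the core sinks along the selections given by P2. These paths are edge-disjoint, and each carries $C\le U$. The remaining paths will avoid their edges. Fix a frame window and its core. At most $k-1$ carriers of the window are used, so some spare carrier is unused.

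If a gate lies on an unused carrier, serve its ballast sinks from $s_k$ directly through the gate. At most $(k-1)R$ gates lie on used carriers. Assign to each of them its own spare edge on an unused spare carrier, and serve its $U-1$ ballast sinks through that edge.

Now consider $\omega\in\Omega$. At least $m-k$ of its test edges are unused, and it has $(U-1)m=U(m-k)$ test sinks. Distribute these sinks among the unused test edges, at most $U$ to each. Every test edge has at least $m-(k-1)\ge U$ gates on unused carriers, so each test sink can be given such a gate of its own. Serve it from $s_k$ through the gate, the feeder edge and the test edge.

A gate on an unused carrier now has load at most $(U-1)+1$. Test edges and spare edges have load at most $U$. An edge from $s_k$ to a gate or spare edge carries no more than that gate or spare edge does. Every other edge on the added paths carries one unit. ∎

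**Lemma 6.2** *If $\varphi$ is unsatisfiable, every routing of the output of REDUCE puts load at least $U+kC-1$ on some edge.*

*Proof.* Suppose that some routing has all loads at most $U+kC-2$.

*The frame.* The path of a frame sink starts at one of $s_1,\ldots,s_{k-1}$. It cannot visit $s_k$, and it cannot return to the frame from a core. It is therefore a path in the network of the frame, and by Lemma 2.1 it contains a track of its sink. By P3, some frame window is full for the resulting selection. Every gate of this window carries at least $(k-1)C$ units bound for frame sinks. From now on we consider only this window and its core.

*Few core sinks use a gate.* Call a core sink *stray* if its path uses a feeder edge. Such a path traverses the corresponding gate immediately before.

Consider a gate through whose feeder edge $b\ge1$ stray sinks are served. Suppose that $z$ of its own ballast sinks are served from its head. Then
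$$(k-1)C+bC+z\le U+kC-2,$$
and so
$$z\le U-2-(b-1)C\le U-1-b .$$
Thus at least $b$ of its $U-1$ ballast sinks are served from the heads of spare edges. Different gates have different ballast sinks. Hence the number of stray sinks is at most the total load on the spare edges of this frame window.

There are $k^2R\le m^2R$ such edges, each with load less than $U+kC\le2m$. By P3 we have $\Omega\neq\emptyset$, so the number of stray sinks is at most
$$2m^3R=\frac{2m^5|\Omega|}{M}<\frac{\gamma|\Omega|}{D}.$$

*The core.* The path of a core sink that is not stray lies in the network of the core. By Lemma 2.1 it contains a track of that sink. Choose these tracks, and choose arbitrary tracks for the stray sinks.

By P3 at least $\gamma|\Omega|$ windows are full. By P1 the tracks chosen for stray sinks meet fewer than $\gamma|\Omega|$ windows. So some full window $\omega$ meets none of them. Each of its $m$ test edges then lies on the actual paths of $k$ core sinks.

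The path of each of the $(U-1)m$ test sinks of $\omega$ traverses one of these $m$ edges. Some test edge therefore carries at least $U-1$ of them, and its load is at least $kC+U-1$. This is a contradiction. ∎

The two lemmata give our main result.

**Theorem 6.1** *Fix integers $k\ge1$ and $1\le C\le U$ with $kC\ge2$. For a $k$-UFP on a directed acyclic graph, with all capacities equal to $U$ and demands in $\{1,C\}$, it is NP-hard to distinguish the following cases:*

- *some routing respects the capacities;*
- *every routing puts load at least $U+kC-1$ on some edge.*

*Hence, unless P=NP, no polynomial-time algorithm approximates relative congestion on these instances within a ratio smaller than $1+(kC-1)/U$.*

This is exactly the ratio of Theorem 3.1(a). Letting $C$ grow matches part (b).

**Corollary 6.1** *Fix $k\ge1$ and $\beta\in(0,1]$. Consider directed $k$-UFP with every demand at most $\beta$ times the minimum capacity. Unless P=NP, the smallest constant ratio achievable in polynomial time for relative congestion is $1+k\beta$. Under the no-bottleneck assumption alone it is $k+1$, and in particular 3 for two sources.*

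*Proof.* Apply Theorem 6.1 with $U=\lceil C/\beta\rceil$. Then $C\le\beta U$, and $1+(kC-1)/U$ tends to $1+k\beta$ as $C$ grows. ∎

With the same parameters, Theorem 4.1 shows unconditionally that $1+k\beta$ is the supremum of the ratio between unsplittable and fractional congestion on these instances.

## 7 Restricted sets of demands and other objectives

In this section we return to the demand sets and objectives studied in [12]. Graphs are directed and the no-bottleneck assumption remains in force.

**Corollary 7.1** *Fix positive integers $k,C$ with $kC\ge2$. For $k$-UFP with demands in $\{p,Cp\}$, the smallest ratio achievable in polynomial time for relative congestion is $k+1-1/C$, unless P=NP. For equal demands and $k\ge2$ it is $k$.*

*Proof.* Scale so that $p=1$, and take $U=C$ in Theorems 3.1(a) and 6.1. If the value $Cp$ does not occur in an instance, Theorem 3.1(a) with $C=U=1$ gives ratio $k$, which is no larger. ∎

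The case $k=2$, $C=1$ recovers the directed version of [12, Theorem 9.1]. The case $k=1$ shows that the ratio $2-1/C$ of [12, Section 10] cannot be improved for any integer $C$.

The other two objectives are the number of *rounds* needed to serve all sinks, with capacities respected in each round, and the amount of demand that can be routed at once.

**Corollary 7.2** *For fixed $k\ge2$ and equal demands, the smallest ratio achievable in polynomial time for the minimum number of rounds is $k$, unless P=NP.*

*Proof.* With $C=U=1$, the two cases of Theorem 6.1 need one round and at least $k$ rounds respectively.

For the upper bound, scale the demands to 1 and round the capacities down. For one source, whether $q$ rounds suffice is a maximum-flow problem on $q$ copies of the graph, in which each sink may be served in any copy. Solve each source optimally and give the sources separate rounds. ∎

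Finally, for edge-disjoint paths the lower bound survives the rejection of a small constant fraction of the sinks.

**Corollary 7.3** *For every $k\ge2$ there is $\eta>0$ such that, in acyclic graphs with $k$ sources and unit demands, it is NP-hard to distinguish the following cases:*

- *all sinks can be served by edge-disjoint paths;*
- *whenever at least a $1-\eta$ fraction of the sinks are served, some edge lies on $k$ of their paths.*

*Proof.* Take the network of a $(\gamma,D)$-encoding with $k$ colors, width 1 and $n$ sinks, and set $\eta=\gamma/(2D)$. If $\varphi$ is satisfiable, P2 gives the first case.

Otherwise use Lemma 2.1 to choose a track on the path of each served sink, and choose arbitrary tracks for the rest. The arbitrary tracks meet at most $\eta nD<\gamma(|\Omega|+n)$ windows. By P3 some full window avoids them, and its edge lies on $k$ of the paths. ∎
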